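# Why Discount Regularization Is Necessary: A Phase Transition and the Minimax Regularizer for Certainty Equivalence Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Rathnam et al. (2023) showed that lowering the planning discount factor acts like a prior whose mass grows with the amount of data, and argued that this growth is a defect. We show that an optimal count-based regularizer must have it. We study planners that add pseudo-transitions to a low-value state, and we judge them by the value of the learned policy. A fixed prior of strength $\alpha$ controls sampling noise, and a discount reduction of strength $\beta$ controls the search over action sequences. With $A$ actions, there is a phase transition in their product. Above $\alpha\beta=(\log A)/8$, planning loss has a bound that involves neither the number of states nor the true horizon. Below an asymptotically matching threshold, a lightly discounted planner has constant worst-case loss. Tuned to the task, the combined planner attains the minimax loss over all algorithms for unevenly distributed data, including the exact leading constant. Conversely, every count-based regularizer that attains the minimax rate on MDPs of unrestricted size is, up to constants, a fixed prior plus discount regularization. We also determine the optimal planning horizon and give a rule that sets both strengths without held-out data.

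## 1 Introduction

An agent that plans in an estimated Markov decision process (MDP) can exploit the errors in its own model. A common remedy is discount regularization, which plans with a smaller discount factor than the true one. Jiang et al. (2015) explained its benefit as control of policy complexity. Rathnam et al. (2023) found that it amounts to a Dirichlet prior whose mass at each state-action pair is proportional to the number of observations there. They proposed instead to choose the prior mass by minimizing the mean squared error of each estimated transition distribution, and noted that this criterion need not produce a good policy.

This leaves the main design question open. *If the goal is a good policy, how much prior mass should a pair with $n$ observations receive?*

We answer this question in the minimax sense. The mass should be of order
$$\alpha+\beta n,\qquad\text{with}\qquad \alpha\beta\asymp\log A .$$
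The first term is a fixed prior, the second is discount regularization, and neither can be dropped.

We first bound the loss against any comparison policy using two quantities: its expected duration $\tau$, and the expected sum $K$ of inverse sample counts along its trajectory (Thm. 1). We then show that the condition on $\alpha\beta$ in this bound marks a phase transition (Thm. 2).

Next we identify the minimax loss over all algorithms. With $S$ states, it is asymptotically
$$\sqrt{\tfrac12\,K\,\min\{\tau\log A,\ \log(SA)\}},$$
and regularized certainty equivalence attains it (Thm. 3). When $S$ is unrestricted, no essentially different schedule of prior masses attains even the rate (Thm. 4). With $n$ samples at every pair, the optimal planning horizon is of order $\sqrt{n/\log A}$. Finally, we choose $\alpha$ and $\beta$ from the data (Thm. 5).

## 2 Related Works

Petrik and Scherrer (2008), Jiang et al. (2015) and Hu et al. (2022) give upper bounds that trade the bias of a short horizon against approximation or estimation error. Hu et al. also interpret a lower discount as pessimism, and Amit et al. (2020) relate it to an explicit penalty in temporal-difference learning. These works do not determine which regularizers are optimal.

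For uneven data, pessimistic value iteration is minimax optimal under concentrability assumptions, up to logarithms in the number of states and the horizon (Yin and Wang, 2021; Li et al., 2024). Ren et al. (2021) obtain nearly horizon-free bounds under uniform coverage. The closest result is that of Zurek and Chen (2026). For equal counts, they settle the loss over all start states up to constants. In our notation their rate is $\sqrt{K\log(SA)}$ with $K=1/((1-\gamma)n)$. Thm. 3 allows arbitrary counts, finds a second regime in which $S$ disappears, and gives the leading constant in both regimes. Kearns et al. (1999, 2002) give simulator-based bounds that are free of $S$ but grow with the true horizon.

Several of our ingredients have precedents. Szita and Lőrincz (2008) add pseudo-transitions to an artificial state to obtain optimism. Neu (2015) and Lee and Oh (2025) show that inverse-probability or inverse-count corrections can replace square-root confidence bonuses. Step (1) of our main proof combines the absorbing-MDP construction of Agarwal et al. (2020) with a monotonicity argument of the kind used by Zurek and Chen (2026). The change of measure to uniformly random actions follows Kearns et al. (1999). Our hard instances use the trees and self-loops familiar from Jaksch et al. (2010) and Azar et al. (2013). The main new device is an exponential utility whose curvature increases along the trajectory, at a rate paid for by discounting.

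## 3 Background and Notation

**Markov Decision Process.** There are $S$ nonterminal states, each with $A\ge2$ actions. There is also a finite, possibly empty, set of terminal states with known payoffs $g\in[0,1]$. The discount factor is $\gamma\in(0,1)$. Rewards $r(s,a)\in[0,1-\gamma]$ are known, and the transition function $T$ is unknown. The start state $s_0$ is nonterminal, and $\sigma\le\infty$ is the time of termination. A policy $\pi$ has value
$$V^\pi=\mathbb E^\pi\Big[\sum_{t<\sigma}\gamma^t r(s_t,a_t)+\gamma^\sigma g(s_\sigma)\Big]\in[0,1].$$
This covers normalized discounted MDPs and, as $\gamma\to1$, goal-reaching tasks.

**Certainty Equivalence.** Each pair has a fixed number $n(s,a)\ge0$ of sampled next states, and all samples are independent. Independently drawn tuples fit this model after conditioning on the counts. We write $\hat T$ for the maximum likelihood estimate. The planner regularizes $\hat T$ and returns a deterministic optimal policy $\hat\pi$ of the resulting MDP, with arbitrary tie-breaking.

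**Planning Loss.** For a comparison policy $\pi$ chosen independently of the sampled transitions, let
$$\mathrm{Loss}(\pi)=V^\pi-\mathbb E\,V^{\hat\pi}.$$
Here $\mathbb E$ averages over the data, while $\mathbb E^\pi$ averages over a trajectory in the true MDP with the data held fixed. Let $d^\pi(s,a)$ be the expected discounted number of visits to $(s,a)$, and set
$$\tau(\pi)=\sum_{s,a}d^\pi(s,a),\qquad K(\pi)=\sum_{s,a}\frac{d^\pi(s,a)}{n(s,a)}.$$
Sums omit pairs with $d^\pi=0$. We have $1\le\tau(\pi)\le1/(1-\gamma)$, and $\tau(\pi)/K(\pi)$ is the harmonic mean of the counts along $\pi$. Logarithms are natural, and $\mathrm{kl}$ is the Bernoulli relative entropy.

## 4 A Common Form: Regularization as a Schedule of Pseudo-Counts

Fix $B\ge1$ and add an artificial terminal state $\bot$ with payoff $-B$. A *schedule* assigns prior mass $m(n)\ge0$ on $\bot$ to each pair with $n\ge1$ observations:
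$$\tilde T(s,a)=(1-\epsilon)\hat T(s,a)+\epsilon\,\delta_\bot,\qquad \epsilon=\frac{m(n)}{n+m(n)}. \tag{1}$$
Unobserved pairs lead directly to $\bot$. We call $c(n)=B\,m(n)/n$ the *charge* at count $n$.

**Dirichlet Prior.** The constant schedule $m(n)=\alpha/B$ is a prior of fixed magnitude. Its charge is $\alpha/n$.

**Discount Regularization.** Add $(1-\gamma)B$ to every reward and $B$ to every payoff. This raises all values by $B$ and changes no optimal policy. The state $\bot$ now has value zero, so Eq. 1 averages $\hat T$ with a matrix of zeros, as in Rathnam et al. (2023). Hence $m(n)=\beta n/B$ is ordinary discount regularization in the shifted MDP, with planning discount $\gamma_p=\gamma/(1+\beta/B)$. Its charge is $\beta$.

The *combined schedule* is $m(n)=(\alpha+\beta n)/B$, with charge $\alpha/n+\beta$.

Let $\hat V$ be the optimal value function of the regularized MDP, and let $q(s,a)=\tilde T(s,a)\hat V$. Both take values in $[-B,1]$, and $\hat V(s)=\max_a\{r(s,a)+\gamma q(s,a)\}$. Rearranging Eq. 1 gives, at every observed pair,
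$$\hat T\hat V=q+c(n)\,(1+q/B). \tag{2}$$

## 5 A Phase Transition in Prior Strength Times Discount Strength

### 5.1 Loss Theorem and Proof

**Theorem 1.** *Let $\alpha>0$ and $\beta\ge0$. Suppose $c(n)\ge\alpha/n+\beta$ for every count $n\ge1$ in the data. For a policy $\pi$ with $K(\pi)<\infty$, put $\Gamma(\pi)=\sum_{s,a}d^\pi(s,a)\,c(n(s,a))$. Then*
$$\mathrm{Loss}(\pi)\le(1+1/B)\,\Gamma(\pi)+6B\sqrt{K(\pi)}+\Omega,$$
*where either of the following choices is valid:*

*(a) $\Omega=(1+\log(SA))/(8\alpha)$;*

*(b) $\Omega=\log(4/\delta)/\alpha$, provided $\alpha\beta\ge(1+\delta)(\log A)/8$ for some $\delta\in(0,1]$.*

*For the combined schedule, $\Gamma(\pi)=\alpha K(\pi)+\beta\tau(\pi)$.*

Under (b), neither $S$ nor $1/(1-\gamma)$ appears. No coverage is required outside the pairs visited by $\pi$.

*Proof.* There are four steps. (1) We summarize the sampling error at each pair by variables with exponential tails. (2) We bound the planner's overestimate by a running maximum of these variables along a trajectory. (3) We control that maximum. (4) We show that the planned value is not far below $V^\pi$.

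For $\eta>0$ and $v\in[0,1]$, define
$$\phi_\eta(v)=\frac{e^{\eta v}-1}{e^\eta-1},\qquad \mathcal E_\eta f(s,a)=\frac1\eta\log\sum_{s'}T(s,a,s')e^{\eta f(s')}.$$
For $f$ with values in $[0,1]$, we have $\phi_\eta(\mathcal E_\eta f)=T\phi_\eta(f)$. The function $\phi_\eta$ is increasing and $(1+\eta)$-Lipschitz. Appendix A proves this and the following facts.

- (F1) $v-\eta/8\le\phi_\eta(v)\le v$.
- (F2) $\phi_\eta(v)\le\phi_{\eta+8\beta}(v+\beta)$ whenever $v+\beta\le1$.
- (F3) $|\partial_\eta\phi_\eta(v)|\le1/4$.
- (F4) $\phi_\eta(r+\gamma v)\le r+\gamma\phi_\eta(v)$ for $r\in[0,1-\gamma]$.

Write $v^+=\max(v,0)$. Put $W=\hat V^+$ and $U=(1-\hat V)/(B+1)$, both of which take values in $[0,1]$.

**(1)** We claim that each observed pair has nonnegative random variables $X$ and $X'$, with $\Pr(X\ge x)\le e^{-x}$ and $\Pr(X'\ge x)\le e^{-x}$, such that simultaneously for all $\eta>0$,
$$\hat T\hat V\le\mathcal E_\eta W+\frac{X}{\eta n},\qquad \hat TU\le\mathcal E_\eta U+\frac{X'}{\eta n}. \tag{3}$$

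Fix the pair and condition on the data at all other pairs. For $u\in[-B,1]$, replace this pair's regularized transition by termination with payoff $u$. Let $v_u$ be the resulting optimal value function. It does not depend on this pair's samples. It is 1-Lipschitz in $u$, because each policy's value is affine in $u$ with slope in $[0,1]$. Also $v_q=\hat V$, by uniqueness of the Bellman solution.

Put $y(u)=u+c(n)(1+u/B)$. The function $u\mapsto\hat Tv_u-y(u)$ is nonincreasing, and by Eq. 2 it vanishes at $q$. Thus $q\ge u$ implies $\hat Tv_u^+\ge y(u)$. For fixed $u$, Chernoff's bound gives
$$\Pr(q\ge u)\le e^{-f(u)},\qquad f(u)=n\sup_{\eta>0}\eta\,\big[y(u)-\mathcal E_\eta v_u^+\big]\ge0.$$
Set $X=f(q)$. The first inequality in Eq. 3 then holds by definition. The variable $q$ has finitely many possible values. If none has $f\ge x$, then $\Pr(X\ge x)=0$. Otherwise let $u$ be the least such value, and observe that
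$$\Pr(X\ge x)\le\Pr(q\ge u)\le e^{-x}.$$

Similarly, $q\le u$ implies $\hat Tv_u\le y(u)$. Hence $\Pr(q\le u)\le e^{-\bar f(u)}$, where
$$\bar f(u)=n\sup_{\eta>0}\eta\Big[\frac{1-y(u)}{B+1}-\mathcal E_\eta\frac{1-v_u}{B+1}\Big].$$
Set $X'=\bar f(q)$ and argue with the greatest possible value having $\bar f\ge x$. This proves the claim. At unobserved pairs set $X=0$. We will not need independence between these variables.

**(2)** Fix the data and run $\hat\pi$ in the true MDP. Write $X_t=X(s_t,a_t)$ and $r_t=r(s_t,a_t)$, and let $G=\hat V(s_0)-V^{\hat\pi}$ be the overestimate. We show that for every $x\ge0$,
$$G\le\frac{x}{8\alpha}+\frac1{4\alpha}\,\mathbb E^{\hat\pi}\sup_{t<\sigma}\big(X_t-x-8\alpha\beta(t+1)\big)^+. \tag{4}$$
By continuity we may assume $x>0$. Define $Z_{-1}=x$ and
$$Z_t=\max\{Z_{t-1},\,X_t-8\alpha\beta(t+1)\},\qquad \eta_t=Z_t/\alpha+8\beta(t+1).$$
Then $\eta_{-1}=x/\alpha$, and $\eta_t\ge X_t/\alpha$ for $t\ge0$.

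Let $q=q(s_t,a_t)$. If $q>0$, the pair is observed, and Eqs. 2 and 3 give
$$q+\alpha/n+\beta\le\hat T\hat V\le\mathcal E_{\eta_t}W+\alpha/n.$$
The prior therefore cancels the sampling error, leaving $q+\beta\le\mathcal E_{\eta_t}W\le1$. By (F2),
$$\phi_{\eta_t-8\beta}(q^+)\le T\phi_{\eta_t}(W).$$
This also holds when $q\le0$, since the left side is then zero.

Now $W(s_t)\le r_t+\gamma q^+$ and $\eta_t-8\beta=\eta_{t-1}+(Z_t-Z_{t-1})/\alpha$. So (F3) and (F4) give
$$\phi_{\eta_{t-1}}(W(s_t))\le\frac{Z_t-Z_{t-1}}{4\alpha}+r_t+\gamma\,\mathbb E^{\hat\pi}\big[\phi_{\eta_t}(W(s_{t+1}))\mid s_0,\dots,s_t\big].$$
Multiply by $\gamma^t$, sum over $t<\sigma$ and take expectations. The $\phi$ terms are bounded and telescope. At termination $\phi_\eta(W)\le g$, and the increments of $Z$ are nonnegative. Therefore
$$\phi_{x/\alpha}(W(s_0))\le V^{\hat\pi}+\frac{1}{4\alpha}\mathbb E^{\hat\pi}\Big[\sup_{t<\sigma}Z_t-x\Big].$$
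Eq. 4 follows from (F1) and $\hat V\le W$.

**(3)** Eq. 4 holds for each data set, so we may take $x=\max_{s,a}X(s,a)$. A union bound gives, for $z\ge0$,
$$\Pr\big(8\alpha G>\log(SA)+z\big)\le e^{-z}. \tag{5}$$
Thus $\mathbb EG\le\Omega$ in case (a).

For case (b), take $x=0$ and $\rho=(1+\delta/2)/(1+\delta)\ge3/4$. A history ending at $a_t$ is at most $A^{t+1}$ times as likely under $\hat\pi$ as under uniformly random actions. By Jensen's inequality,
$$
\begin{aligned}
e^{3\alpha G^+}&\le1+\sum_{t\ge0}A^{-(1+\delta/2)(t+1)}\,\mathbb E^{\hat\pi}\big[e^{\rho X_t}\mathbf 1_{t<\sigma}\big]\\
&\le1+\sum_{t\ge0}A^{-\delta(t+1)/2}\,\mathbb E^{\mathrm{unif}}\big[e^{\rho X_t}\mathbf 1_{t<\sigma}\big].
\end{aligned}
$$
The uniform trajectory is independent of the data. Each pair has $\mathbb Ee^{\rho X}\le1/(1-\rho)\le4/\delta$, and the geometric series is at most $2/(\delta\log2)\le3/\delta$. Hence
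$$\mathbb E\,e^{3\alpha G^+}\le1+12/\delta^2\le(4/\delta)^2. \tag{6}$$
Another application of Jensen's inequality gives $\mathbb EG\le\Omega$.

**(4)** At any observed pair $(s,a)$, put $w=(1-q)/(B+1)\in[0,1]$. Bellman optimality and Eqs. 2 and 3 give
$$U(s)\le\frac{1-\gamma-r}{B+1}+\gamma w,\qquad w\le\mathcal E_\eta U+\frac{X'}{\eta n}+\frac{c(n)}B.$$
By (F4) and the Lipschitz bound,
$$\phi_\eta(U(s))\le\frac{1-\gamma-r}{B+1}+\gamma T\phi_\eta(U)+(1+\eta)\Big(\frac{X'}{\eta n}+\frac{c(n)}B\Big).$$
Sum along $\pi$ as in step (2). The first terms and the terminal contribution add up to at most $(1-V^\pi)/(B+1)$. With $Y=\sum_{s,a}d^\pi X'/n$, fact (F1) yields
$$V^\pi-\hat V(s_0)\le\frac{(B+1)\eta}8+(1+\eta)\Big[\frac{(B+1)Y}\eta+(1+1/B)\Gamma(\pi)\Big]. \tag{7}$$

Since the loss is at most one, we may assume $K(\pi)\le1$ and $(1+1/B)\Gamma(\pi)\le1$. Take $\eta=\sqrt{K(\pi)}$ and use $\mathbb EY\le K(\pi)$. The expectation of Eq. 7 is then at most $(1+1/B)\Gamma(\pi)+6B\sqrt{K(\pi)}$. Adding $\mathbb EG$ completes the proof. ∎

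### 5.2 Failure Below the Threshold

The next result applies to every schedule. It shows that one count with too little prior mass and one count with too little discounting are enough to cause constant loss.

**Theorem 2.** *Fix $B\ge1$ and $0<\theta<\frac{B}{8(B+1)}$. There are $c_0,\Delta_0\in(0,1)$, depending only on $B$ and $\theta$, with the following property. Suppose $\alpha,\beta>0$ and counts $n_1,n_2\ge1$ satisfy*
$$n_1c(n_1)\le\alpha,\qquad c(n_1)\le c_0,\qquad c(n_2)\le\beta\le c_0,\qquad \alpha\beta\le\theta\log A.$$
*Then for every $n_0\ge1$ there is an MDP, with counts in $\{n_0,n_1,n_2\}$, whose optimal policy $\pi$ has*
$$\tau(\pi)=1,\qquad K(\pi)=1/n_0,\qquad \mathrm{Loss}(\pi)\ge\Delta_0.$$

*Proof.* We (1) choose constants, (2) build a tree with many noisy leaves, (3) find a leaf whose data are misleading, and (4) show that the regularization does not deter the planner from it.

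**(1)** Put $b=1/B$ and $p=1/(2+b)$, so that $(1+bp)^2/(p(1-p))=4(1+b)$. For $p'\in(p,1)$, let $k=\mathrm{kl}(p'\|p)$ and $x=\sqrt{\theta/k}$. As $p'\downarrow p$, we have $k\sim(p'-p)^2/(2p(1-p))$, and hence
$$(1+bp')(\theta/x+xk)\sim(p'-p)\sqrt{8\theta(1+b)}.$$
The square root is less than one. We can therefore fix $p'$ and $\Delta>0$ such that
$$p'-(1+bp')(\theta/x+xk)=p+4\Delta. \tag{8}$$
Let $\kappa=(\log A)/\beta$. Then $\alpha\le\theta\kappa$ and $\kappa\ge(\log2)/c_0$. Below, $o(1)$ refers to $c_0\to0$, uniformly in all quantities except $B$ and $\theta$.

**(2)** All rewards are zero. At $s_0$, one action terminates with payoff $p+2\Delta$. The others lead to the root of a complete $A$-ary tree of depth $D$, with deterministic transitions. Put $h=\min(1,x\kappa/n_1)$. Every action at a leaf returns to that leaf with probability $1-h$. Otherwise it exits to a terminal state with a Bernoulli$(p)$ payoff.

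The counts are $n_0$ at $s_0$, $n_2$ inside the tree and $n_1$ at the leaves. Entering the tree is worth at most $\gamma p$, so terminating immediately is optimal.

**(3)** Consider the first action at a leaf. Suppose its data contain $N$ exits, of which $J$ pay one, and put $z=n_1c(n_1)/N$. With probability at least $1/2$,
$$1\le N\le(x+o(1))\kappa,\qquad z\le\theta/x+o(1). \tag{9}$$
Indeed, if $h=1$, then $N=n_1\le x\kappa$ and $z\le c_0$. If $h<1$, Chebyshev's inequality gives $|N-x\kappa|\le\sqrt{2x\kappa}$ with probability at least $1/2$.

Call the leaf *lucky* if Eq. 9 holds and $J\ge p'N$. We use the standard bound
$$\Pr(\mathrm{Bin}(N,p)=j)\ge\frac{e^{-N\,\mathrm{kl}(j/N\|p)}}{N+1}.$$
For $j=\lceil p'N\rceil$, convexity gives $N\,\mathrm{kl}(j/N\|p)\le Nk+\log(1/p)/(1-p')$. So each leaf is lucky with probability $\omega\ge\exp(-(xk+o(1))\kappa)$.

Let $D$ be the least positive integer with $A^D\omega\ge1$. Then $D\beta\le xk+o(1)$. The leaves have independent data, so one is lucky with probability at least $1-1/e>1/2$.

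**(4)** Define $F_z(v)=(v-z)/(1+bz)$. For $z\ge0$, this map is increasing, sends $[-B,p']$ into itself, and satisfies $F_z(v)\ge v-(1+bp')z$ on that interval.

As $\gamma\to1$, repeating the first action at a lucky leaf has regularized value tending to $F_z(J/N)\ge F_z(p')$. In the same limit, each edge on the path to that leaf applies $F_{c(n_2)}$. By Eq. 8, the limiting planned value at the root is at least
$$p'-(1+bp')(z+D\beta)\ge p+4\Delta-o(1).$$
Choose $c_0$ so that this is at least $p+3\Delta$. There are finitely many possible data sets. Hence one choice of $\gamma\in[1/2,1)$ makes the planned root value exceed $p+2\Delta$ whenever a leaf is lucky.

All actions at $s_0$ have the same count, so the planner then enters the tree. Its expected loss is at least $\frac12\gamma\cdot2\Delta\ge\Delta/2$. ∎

For the combined schedule, the two theorems give a dichotomy. Consider optimal policies with $\tau(\pi)=1$ and $K(\pi)\to0$.

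- If $\alpha\beta\ge(1+\delta)(\log A)/8$, the worst-case loss is $O_\delta(\beta)$.
- If $\alpha\beta\le\theta\log A$ with $\theta<B/(8(B+1))$, the worst-case loss stays above a positive constant for all sufficiently small $\beta$.

To obtain the second statement, apply Thm. 2 with a slightly larger $\theta$, with $n_1=\lceil2\alpha/c_0\rceil$ and $n_2$ large. Then $c(n_1)\le c_0/2+\beta$ and $n_1c(n_1)\beta\le\alpha\beta(1+2\beta/c_0)+\beta^2$, so the hypotheses hold for small $\beta$. This argument uses only $c(n)\le\alpha/n+\beta$. It therefore also covers a fixed prior alone and light discount regularization alone. The two thresholds differ by the factor $B/(B+1)$ and meet as $B\to\infty$.

## 6 The Minimax Regularizer

### 6.1 Optimality Among All Algorithms

For a positive integer $\tau$ and $0<K\le\tau$, define
$$\mathrm{Risk}(S,A,\tau,K)=\inf_{\text{algorithms}}\ \sup\ \mathrm{Loss}(\pi).$$
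The supremum ranges over MDPs with at most $S$ nonterminal states, $A$ actions and any discount factor. It also ranges over counts and over policies with $\tau(\pi)\le\tau$ and $K(\pi)\le K$. The algorithm knows the parameters, counts, rewards and payoffs, and may return a randomized, history-dependent policy.

**Theorem 3.** *Let $\Lambda=\min\{\tau\log A,\log(SA)\}$. Then*
$$\tfrac1{56}\min\{1,\sqrt{K\Lambda}\}\le\mathrm{Risk}\le\min\{1,14\sqrt{K\Lambda}\}.$$
*Along any sequence with $\Lambda\to\infty$ and $K\Lambda\to0$,*
$$\mathrm{Risk}=(1+o(1))\sqrt{K\Lambda/2}.$$
*Combined schedules attain both upper bounds.*

The proof is in Appendix B. When $\Lambda=\tau\log A$, the schedule attaining the exact constant has $\alpha\beta=(1+o(1))(\log A)/8$. It lies just above the phase transition.

### 6.2 Every Optimal Schedule Is a Prior Plus a Discount

**Theorem 4.** *Take $B=1$. For every $C\ge1$ there are $R_0>0$ and $C'<\infty$ with the following property. Let $\tau\ge2$ and $K>0$ satisfy $R:=\sqrt{K\tau\log A}\le R_0$, and put $\alpha=R/K$ and $\beta=R/\tau$.*

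*Suppose a schedule has $\mathrm{Loss}(\pi)\le CR$ whenever $\tau(\pi)\le\tau$ and $K(\pi)\le K$, for every MDP with $A$ actions and all counts. Then for every $n\ge1$,*
$$\frac1{C'}\le\frac{\min\{m(n),\,n\}}{\min\{\alpha+\beta n,\,n\}}\le C'.$$

The proof is in Appendix C. The truncation at $n$ is natural, since $m(n)\ge n$ already makes the planned continuation value nonpositive. In particular, an optimal schedule has prior mass that grows linearly with the data, which is the behavior Rathnam et al. found in discount regularization.

### 6.3 The Optimal Planning Horizon

Suppose every pair has $n$ samples, and take $B=1$. Every schedule is then discount regularization with $\gamma_p=\gamma/(1+c)$ for a single number $c$. Apply Thm. 1 with $\alpha=\sqrt{n\log A}$, $\beta=\sqrt{(\log A)/n}$ and $\delta=1$. The choice $c=2\sqrt{(\log A)/n}$ gives
$$\mathrm{Loss}(\pi)\le14\,\tau(\pi)\sqrt{\frac{\log A}n}\qquad\text{for every MDP and every }\pi.$$
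No algorithm has a better rate for unrestricted $S$, because the finite-sample lower bound in Thm. 3 uses equal counts.

This order for $c$ is also necessary once $n/\log A$ is large. If $c\le\sqrt{(\log A)/(32n)}$, Thm. 2 with $n_0=n_1=n_2=n$ gives constant loss at $\tau=1$. In the other direction, the deterministic corridor in Appendix C gives worst-case loss at least $\min\{1,(\tau-1)c\}$. Thus, as $\gamma\to1$, the optimal planning horizon is $\Theta(\sqrt{n/\log A})$.

## 7 Choosing Both Strengths without Parameter Tuning

For uneven data, the best $\alpha$ and $\beta$ depend on the unknown comparison policy. We select them by maximizing a lower confidence bound, as Zurek and Chen (2025) do for the horizon in average-reward problems.

Take $B=1$, and let $n_{\max}\ge1$ be the largest count. Consider the combined schedules with
$$\alpha\in\{1,2,4,\dots,2^{\lceil\log_2n_{\max}\rceil}\},\qquad\beta\in\{0,(\log A)/\alpha\}.$$
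Let $L$ be the number of candidates. For $\xi\in(0,1)$, put $\iota=\log(32L/\xi)$. Give each candidate the score
$$\hat V(s_0)-\frac{\iota+\mathbf 1_{\beta=0}\log(SA)}\alpha,$$
and return the policy with the highest score. All candidates use the same data.

**Theorem 5.** *For each fixed $\pi$, with probability at least $1-\xi$, the returned policy satisfies*
$$V^\pi-V^{\hat\pi}\le22\sqrt{K(\pi)\,\big(\min\{\tau(\pi)\log A,\log(SA)\}+\iota\big)}.$$

The proof is in Appendix D. At fixed confidence, adaptation adds only a term of order $\log\log n_{\max}$ inside the parentheses.

## 8 Discussion

**Regularization by Mean Squared Error.** With the maximum likelihood plug-in, the rule of Rathnam et al. leaves a pair unregularized when all its samples agree. Take the tree in Thm. 2 with $h=1$, leaf success probability $1/4$ and safe payoff $3/4$. For any $n$, a sufficiently deep tree has, with high probability, a leaf showing only successes. That leaf and the path to it receive no regularization, so the rule has constant loss when $\gamma$ is near one. An estimation criterion applied separately to each pair does not account for how many pairs the planner can select from.

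**Limitations.** These are worst-case results, and they do not rank regularizers on small benchmarks. The counterexamples use terminal states and a true horizon much longer than the optimal policy's duration. Defeating a fixed prior of strength $\alpha$ in this way requires $SA$ exponential in $\alpha$, as Thm. 1(a) shows. Thms. 2 and 4 concern schedules of the form in Eq. 1, and do not classify other priors or variance-dependent penalties. Thm. 3 covers all algorithms. For finite $B$, we locate the threshold only within a factor $B/(B+1)$. We also assume known rewards and independent transition samples.

## 9 Conclusion

A fixed prior and a reduced discount factor control different sources of planning error. The prior offsets noise at poorly observed pairs, while discounting offsets selection among exponentially many action sequences. The product of their strengths determines whether planning loss can be controlled independently of the size of the MDP. Together they attain the minimax loss, and every count-based schedule that does so on MDPs of unrestricted size contains both.

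## Appendix A: Exponential Utility Calculations

The function $\phi_\eta$ is increasing and convex, and it fixes $0$ and $1$. This gives $\phi_\eta(v)\le v$. It also gives (F4), because $r+\gamma v$ is a convex combination of $1$, $v$ and $0$ with weights $r$, $\gamma$ and $1-\gamma-r$. The largest slope is $\eta+\eta/(e^\eta-1)\le1+\eta$.

For $p\in[0,1]$, put $\Psi(\eta)=\log(1-p+pe^\eta)$. Then $\phi_\eta^{-1}(p)=\Psi(\eta)/\eta$, which tends to $p$ as $\eta\to0$. Since $\Psi''$ is a Bernoulli variance, it is at most $1/4$. Thus
$$\partial_\eta\phi_\eta^{-1}(p)=\frac1{\eta^2}\int_0^\eta t\,\Psi''(t)\,dt\le\frac18.$$
Take $p=\phi_\eta(v)$. Integrating over $(0,\eta]$ gives $v\le p+\eta/8$, which completes (F1). Integrating over $[\eta,\eta+8\beta]$ gives $\phi_{\eta+8\beta}^{-1}(p)\le v+\beta$, which is (F2).

Finally, $\phi_\eta(v)=\Pr(Z\le v)$ for $Z$ with density proportional to $e^{\eta z}$ on $[0,1]$. Its derivative in $\eta$ is $\mathrm{Cov}(Z,\mathbf 1_{Z\le v})$. Both variables have variance at most $1/4$, so (F3) follows from the Cauchy–Schwarz inequality.

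## Appendix B: Proof of Theorem 3

**Upper bounds.** Take $B=1$ and $\alpha=\sqrt{\Lambda/K}$. If $\Lambda=\tau\log A$, use Thm. 1(b) with $\beta=(\log A)/\alpha$ and $\delta=1$. Otherwise use Thm. 1(a) with $\beta=0$. Since $\Lambda\ge\log2$, the three terms in Thm. 1 are at most $4$, $8$ and $2$ times $\sqrt{K\Lambda}$.

For the exact constant, take $B=\Lambda^{1/4}$, $\delta=\Lambda^{-1/4}$ and $\alpha=\sqrt{\Lambda/(8K)}$. In the same two cases, take $\beta=(1+\delta)(\log A)/(8\alpha)$ or $\beta=0$. Then $\alpha K=\sqrt{K\Lambda/8}$ and $\beta\tau+\Omega=(1+o(1))\sqrt{K\Lambda/8}$. Also $B\sqrt K=o(\sqrt{K\Lambda})$. The total is $(1+o(1))\sqrt{K\Lambda/2}$.

**A family of hard instances.** Fill a deterministic $A$-ary tree rooted at $s_0$ level by level, stopping at $S$ states or $D$ full levels. Call the actions that do not lead to a child *arms*. Their number is
$$M=\min\{A^D,\ S(A-1)+1\}.$$
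All rewards are zero. An arm returns to its own state with probability $1-h$, and otherwise exits with a Bernoulli payoff. In model $0$, every payoff has mean $1/2$. In model $j$, arm $j$ instead has mean $1/2+\Delta$. Each arm has $n$ samples. Let $P_j$ be the law of the data in model $j$.

The policy $\pi_j$ that goes to arm $j$ and repeats it has $\tau(\pi_j)\le D-1+1/h$. Its value in model $j$ tends to $1/2+\Delta$ as $\gamma\to1$.

Let $w_j$ be the probability that the algorithm's policy exits through arm $j$, given the data. This is the same function of the data in every model, because the models differ only in the payoff at termination. We have $\sum_jw_j\le1$, and the policy's value in model $j$ is at most $1/2+\Delta w_j$. Put $\bar w=M^{-1}\sum_j\mathbb E_{P_j}w_j$. Any bound $\bar w\le w^*$ that holds for all algorithms and all $\gamma$ therefore gives
$$\mathrm{Risk}\ge\Delta(1-w^*),$$
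provided each $\pi_j$ meets the constraints on $\tau$ and $K$.

**Finite-sample lower bound.** Take $D=\lceil\tau/2\rceil$ and $h=1/D$. Give every pair $n=\lceil\tau/K\rceil$ samples. Then $\tau(\pi_j)\le\tau$, $K(\pi_j)\le K$ and $nh\le4/K$. Also $\log M\ge\Lambda/2$, because $S(A-1)+1\ge\max(S,A)$.

Set $\Delta=\min\{1/2,\sqrt{K\Lambda/192}\}$. Then
$$\mathrm{KL}(P_j\|P_0)\le4nh\Delta^2\le\tfrac16\log M.$$
Under $P_0$, the average of the $w_j$ is at most $1/M$. If $\bar w>3/4$, data processing and convexity would give
$$\tfrac16\log M>\mathrm{kl}(3/4\,\|\,1/M).$$
This is false for $M=2$ by direct calculation. For $M\ge3$ it is false because the right side is at least $\frac34\log M-0.57$. Hence $\bar w\le3/4$, and $\mathrm{Risk}\ge\Delta/4\ge\frac1{56}\min\{1,\sqrt{K\Lambda}\}$.

**Exact lower bound.** Take $D=\tau$, $h=1$ and $n=\lfloor1/K\rfloor+1$. Give the tree edges enough samples that $K(\pi_j)\le K$. Now $M\ge e^\Lambda/2$, and $nK\to1$.

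Fix $\delta\in(0,1)$ and set $\Delta=(1-\delta)\sqrt{K\Lambda/2}$, which tends to zero. Under $P_j$, the log likelihood ratio $\ell_j=\log(dP_j/dP_0)$ has mean $(1+o(1))(1-\delta)^2\Lambda$ and variance $O(\Lambda)$. With $z=(1-\delta)\Lambda$,
$$\bar w\le\frac{e^z}M+\max_jP_j(\ell_j>z)\longrightarrow0$$
by Chebyshev's inequality. Thus $\mathrm{Risk}\ge(1-\delta-o(1))\sqrt{K\Lambda/2}$. Let $\delta\to0$. ∎

## Appendix C: Proof of Theorem 4

Here $c(n)=m(n)/n$ and $\alpha\beta=\log A$. Take $c_0$ and $\Delta_0$ from Thm. 2 with $B=1$ and $\theta=1/32$. Choose $R_0$ so that $CR_0<\Delta_0$ and $8CR_0\le c_0$.

**The charge cannot be too large.** Fix $n$, write $c=c(n)$, and put
$$\ell=\tfrac12\min\{\tau,nK\},\qquad p=\min\{1,\ell\},\qquad J=\max\{1,\lfloor\ell\rfloor\}.$$
Build an MDP with zero rewards and $n_0$ samples per action at $s_0$. The first action enters a deterministic corridor of $J$ states with probability $p$, and otherwise terminates with payoff one. Every action in the corridor advances and has count $n$. The corridor also ends with payoff one. The other actions at $s_0$ terminate with payoff $w$.

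Let $\pi$ take the first action. Since $pJ\le\ell$, we have $\tau(\pi)\le1+\ell\le\tau$. For large $n_0$, we also have $K(\pi)\le1/n_0+\ell/n\le K$.

As $\gamma\to1$, the planned value of the corridor tends to
$$2(1+c)^{-J}-1\le1-\min\{1,Jc\}.$$
Suppose $1-p\min\{1,Jc\}<w\le1$. As $n_0\to\infty$ and $\gamma\to1$, the planner chooses payoff $w$ with probability tending to one, and its loss tends to $1-w$. The assumed guarantee therefore implies
$$p\min\{1,Jc\}\le CR<1.$$
If $\ell\ge1$, then $p=1$ and $J\ge\ell/2$. If $\ell<1$, then $p=\ell$ and $J=1$. In either case,
$$\min\{1,c(n)\}\le2CR/\ell\le4C(\alpha/n+\beta). \tag{10}$$

**The charge cannot be too small.** Put $n^*=\lceil\alpha/\beta\rceil$. Since $\beta\le R_0\le1/8$, we have $\beta\le\alpha$. Eq. 10 gives
$$c(n^*)\le8C\beta\le c_0,\qquad n^*c(n^*)\le12C\alpha.$$
Consider any $n$ with $c(n)\le c_0$.

- If $nc(n)\le\alpha/(256C)$, apply Thm. 2 with $(n_1,n_2)=(n,n^*)$ and parameters $(\alpha/(256C),\,8C\beta)$.
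- If $c(n)\le\beta/(384C)$, apply it with $(n_1,n_2)=(n^*,n)$ and parameters $(12C\alpha,\,\beta/(384C))$.

In both cases the product of the parameters is $(\log A)/32$. Taking $n_0\ge1/K$ gives an admissible policy with loss at least $\Delta_0>CR$, a contradiction.

Thus every $n$ has either $c(n)>c_0$ or $c(n)\ge(\alpha/n+\beta)/(768C)$. Together with Eq. 10, this proves the theorem with $C'=\max\{768C,1/c_0\}$. ∎

## Appendix D: Proof of Theorem 5

Write $K=K(\pi)$, $\Lambda=\min\{\tau(\pi)\log A,\log(SA)\}$ and $R=\sqrt{K(\Lambda+\iota)}$. We may assume $R\le1$.

By Eq. 5, or by Eq. 6 with $\delta=1$, each candidate's score exceeds its policy's true value with probability at most $16e^{-\iota}=\xi/(2L)$.

For each candidate, $Y/K$ is a convex combination of the variables $X'$. Jensen's inequality gives $\mathbb Ee^{Y/(2K)}\le2$, so $\Pr(Y>2K\iota)\le\xi/(2L)$. With probability at least $1-\xi$, therefore, all scores are valid lower bounds and all candidates have $Y\le2K\iota\le2R^2$.

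Let $\alpha^*=R/K=(\Lambda+\iota)/R$. Since $K\ge1/n_{\max}$, we have $1\le\alpha^*\le n_{\max}$. Choose a grid value $\alpha\in[\alpha^*,2\alpha^*]$. Take $\beta=(\log A)/\alpha$ if $\Lambda=\tau(\pi)\log A$, and $\beta=0$ otherwise.

For this candidate, $\Gamma(\pi)\le3R$, and the score subtracts at most $R$ from $\hat V(s_0)$. Eq. 7 with $B=1$ and $\eta=R$ gives
$$V^\pi-\hat V(s_0)\le R/4+2(4R+6R)\le21R.$$
Its score is therefore at least $V^\pi-22R$. The selected candidate has at least this score, and its true value is at least its score. ∎
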